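\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ESD}{\operatorname{ESD}}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\toP}{\xrightarrow{\Pp}}

\title{The critical context length for bulk-edge sticking\\
in Gaussian softmax attention}
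\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Softmax attention with independent Gaussian query and key weights, orthonormal
inputs and fixed inverse temperature has no singular-value outlier besides the
Perron mode when the context length $\ell$ is proportional to the head
dimension $p$ \cite{J}. This paper determines how far $\ell$ can be increased.
In longer contexts the Perron mode is joined by one large singular value for
each Hermite polynomial below a critical degree. The question is whether the
next singular value sticks to the bulk edge. Its rescaled limit is computed
when $\ell\gtrsim p$ and
$\log\ell=(\tau+o(1))\,p^{1/3}(\log p)^{2/3}$ with $0\le\tau<\infty$, along
subsequences on which the bulk shape converges. If
$\tau\le(\frac13\log2)^{2/3}$, the limit is always the bulk edge. For every
larger $\tau$ there are context lengths for which it is a strictly larger,
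explicit number. The new outliers are produced by tokens of slightly atypical
norm, which the bulk law does not detect. The proof combines Mehler's formula
with a confinement theorem for sample covariance matrices that applies to
Hermite features of growing degree.
\end{abstract}

\section{Introduction}

Let $A$ be the $\ell\times\ell$ attention matrix built from independent
standard Gaussian queries and keys in $\R^p$, at fixed inverse temperature.
For $\ell\asymp p$, Hayase, Collins and Karakida \cite{HCK} found its bulk
singular-value law. Jerschow \cite{J} then showed that nothing lies between
the bulk and the Perron mode: $\ell s_k(A)^2$ converges to the upper bulk edge
for each fixed $k\ge2$. Contexts are often much longer than the head
dimension, so it is natural to ask how much of this depends on
$\ell\asymp p$.

The statement has first to be adapted to long contexts. Let $N_n$ be the number
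of Hermite polynomials of degree $n$ in $p$ variables, and let $M_r$ be the
number of degree less than $r$. If $M_r\ll\ell\lesssim N_r$, each polynomial of
degree less than $r$ gives a singular value far above the bulk. For $r=1$
this is just the Perron mode. \emph{Sticking} will mean that the next singular
value, $s_{M_r+1}(A)$, converges to the bulk edge after rescaling. It is shown
below that sticking holds whenever $\ell\gtrsim p$ and
\begin{equation}\label{eq:headline}
 \log\ell\le(\tau_0+o(1))\,p^{1/3}(\log p)^{2/3},
 \qquad \tau_0=\Bigl(\frac{\log2}{3}\Bigr)^{2/3}\approx0.3765,
\end{equation}
and that $\tau_0$ cannot be replaced by any larger constant.

The obstruction comes from the norms of the tokens. A query or key of squared
norm $(1+\delta)p$ has weight about $e^{r\delta}$ in degree $r$. For a typical
token this weight tends to one, so the bulk is unaffected. The largest of the
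$\ell$ weights, however, is about $w=\exp(2r\sqrt{\log\ell/p})$. If
$\ell/N_r\to\rho$, a transition of Baik--Ben Arous--P\'ech\'e type \cite{BBP}
occurs at $w=\frac12(3+\sqrt{1+8\rho})$. Above it, the rescaled squared
singular value converges to $w^2(w-1+\rho)/(w-1)^2$.

At a \emph{fixed} degree, the separation of low-degree modes and the global
laws are well understood for kernel and random-feature matrices
\cite{GMMM,LY,HLM}. The closest edge result is that of Kogan, Nandy and Huang
\cite{KNH}, who treat fixed-degree tensor features and a class of symmetric
kernel matrices by the moment method. The obstruction above is absent at any
fixed degree. For tensor features of \emph{growing} degree,
Marchenko--Pastur laws were proved in \cite{BVZ} for $r=o(p^{1/3})$ and in
\cite{Y} for $r=o(p^{1/2})$; these are global statements. The local law of
\cite{FMPW} used in \cite{J}, like its refinement \cite{MM}, assumes that
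quadratic forms fluctuate on the Frobenius scale. Hermite features of degree
$r\ge2$ violate this assumption already for the identity matrix.

The proof has three main points. First, Mehler's formula turns $A$ into an
exact Hermite series, up to diagonal factors close to the identity. This takes
the place of the double compression in \cite{J}; the subsequent conditioning
on the keys follows that paper. Second, a confinement theorem is proved that
tolerates weak concentration and a random weight on each sample. It adds one
sample at a time, as in the barrier method \cite{BSS,SV,CT}, and then uses
the trace-exponential potential of \cite{AW} at three successive scales.
Third, the matching outliers are constructed from the heavy queries.
Interlacing cannot do this, since it loses $M_r$ indices, so a row operation
is used instead.

\paragraph{Organization.}
Section~\ref{sec:model} contains the model and the main theorem, and
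Section~\ref{sec:edge} the formula for the edge.
Section~\ref{sec:softmax} removes the normalization.
Sections~\ref{sec:features} and~\ref{sec:confinement} give the concentration
estimates and the confinement theorem, which Section~\ref{sec:keys} applies
conditionally on the keys. Section~\ref{sec:completion} finishes the proof.
Section~\ref{sec:critical} derives \eqref{eq:headline} and the examples
showing that it is sharp.

\section{Model and main result}\label{sec:model}

Let $X\in\R^{\ell\times d}$ be deterministic with $XX^\top=I_\ell$, and let
$W^Q,W^K\in\R^{d\times p}$ be independent standard Gaussian matrices. The rows
$q_i$ of $Q=XW^Q$ and $k_j$ of $K=XW^K$ are independent $\mathcal N(0,I_p)$
vectors, whatever the value of $d\ge\ell$. For fixed $\beta>0$ put
\[
 A_{ij}=\frac{e^{\beta q_i^\top k_j/\sqrt p}}{Z_i},\qquad
 Z_i=\sum_{j=1}^\ell e^{\beta q_i^\top k_j/\sqrt p}.
\]
Write
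\[
 N_n=\binom{p+n-1}{n},\qquad M_n=\sum_{m<n}N_m=\frac npN_n .
\]
Let $p\to\infty$ with $\liminf\ell/p>0$. Suppose that an integer $r=r(p)\ge1$,
either constant or tending to infinity, satisfies
\begin{equation}\label{eq:regime}
 \frac{\ell}{M_r}\to\infty,\qquad
 \frac{\ell}{N_r}\to\rho\in[0,\infty),\qquad
 2r\sqrt{\frac{\log\ell}{p}}\to\theta\in[0,\infty).
\end{equation}
Section~\ref{sec:critical} shows that this covers, up to subsequences, all
$\ell\gtrsim p$ with $\log\ell=O(p^{1/3}(\log p)^{2/3})$. Set
\[
 b=\frac{\beta^{2r}}{r!},\qquad
 \kappa=\lim_{p\to\infty}\sum_{j\ge1}\frac{\beta^{2j}\,r!}{(r+j)!},\qquad
 w=e^\theta,\qquad w_c(\rho)=\frac{3+\sqrt{1+8\rho}}2 .
\]
Let $\pi$ be the translate by $\kappa$ of the mean-one Marchenko--Pastur law
$\MP_\rho$, where $\MP_0=\delta_1$. Define
\[
 \nu=\pi\boxtimes\MP_1,\qquad E_+=\max\operatorname{supp}\nu,\qquad
 \Lambda_k=\frac{\ell\,s_{M_r+k}(A)^2}{b}.
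\]

\begin{theorem}[Sticking and its failure in long contexts]\label{thm:main}
Fix $\beta>0$ and assume the regime just described.
\begin{enumerate}
\item[(a)] Uniformly over $0\le n<r$ and $M_n<k\le M_{n+1}$, one has
$(\sqrt p/\beta)^ns_k(A)\toP1$. In particular $\Lambda_0\toP\infty$.
\item[(b)] The empirical law of $(\ell s_k(A)^2/b)_{k\le\ell}$ converges
weakly to $\nu$, in probability.
\item[(c)] If $w\le w_c(\rho)$, then for every deterministic
$1\le k_\ell=o(\ell)$,
\[
 \max_{1\le k\le k_\ell}|\Lambda_k-E_+|\toP0 .
\]
\item[(d)] If $w>w_c(\rho)$, then for every fixed $k\ge1$,
\[
 \Lambda_k\toP\frac{w^2(w-1+\rho)}{(w-1)^2}>E_+ .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For $r=1$ and $\rho>0$, part (c) is \cite[Theorem~2.1]{J}. Parts (a) and (b)
identify the modes to be discarded and the edge to be compared with. The main
content is the dichotomy (c)--(d). No assertion is made when
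$\log\ell\gg p^{1/3}(\log p)^{2/3}$.
\end{remark}

Throughout, $|\cdot|$ is the Euclidean norm, $\norm\cdot$ the operator norm
and $\norm\cdot_m$ the $L^m$ norm. Constants $C$ do not depend on $p$, and
inequalities are asserted for large $p$. ``With high probability'' means with
probability tending to one. The letters $q,q',k,k'$, when used as vectors,
denote independent $\mathcal N(0,I_p)$ variables.

One has $((p+n-1)/n)^n\le N_n\le p^n$, and $N_n=(1+O(n^2/p))p^n/n!$ for
$n\le\sqrt p$. Since $r=o(\sqrt p)$ and $N_{r-1}\le\ell\le CN_r$, it follows
that
\begin{equation}\label{eq:scales}
 \log\ell\asymp r\log p,\qquad r^3\log p=O(p),\qquad C^r=\ell^{o(1)}.
\end{equation}
In particular, $w>1$ forces $r\to\infty$ and hence $\kappa=0$.

\section{The limiting edge}\label{sec:edge}

The transform $m(z)=\int(z-\lambda)^{-1}d\nu(\lambda)$ satisfies
$z=1/m+\int\lambda(1-m\lambda)^{-1}d\pi(\lambda)$. The following
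parametrization is that of \cite[Proposition~3.2]{J}. For
$0<\eta<\rho^{-1/2}$, with $0^{-1/2}=\infty$, put
\[
 D(\eta)=\kappa\eta+(1+\eta)(1+\rho\eta),\qquad
 x(\eta)=\frac{\eta}{D(\eta)},\qquad
 \cE(\eta)=\frac{D(\eta)^2}{\eta(1+\rho\eta)}.
\]
The function $x$ is strictly increasing. The Marchenko--Pastur identity
$\int(1-\zeta\lambda)^{-1}d\MP_\rho(\lambda)=1+\eta$, valid at
$\zeta=\eta/((1+\eta)(1+\rho\eta))$, gives
\begin{equation}\label{eq:param}
 \frac1{x(\eta)}+\int\frac{\lambda\,d\pi(\lambda)}{1-x(\eta)\lambda}=\cE(\eta).
\end{equation}
The left side is strictly convex as a function of $x$. Thus $\cE$ decreases to
a unique minimum, attained at the root $\eta_*\in(0,\rho^{-1/2})$ of
$2\rho^2\eta^3+3\rho\eta^2+(\kappa+1-\rho)\eta-1$, and then increases. By the
support characterization of \cite{SC},
\begin{equation}\label{eq:edge}
 E_+=\cE(\eta_*),\qquad m(\cE(\eta))=x(\eta)\quad(0<\eta<\eta_*).
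\end{equation}
When $\kappa=0$ the cubic equals $(1+\rho\eta)(2\rho\eta^2+\eta-1)$, so
$1+1/\eta_*=w_c(\rho)$. Define
\[
 \mathcal I=\{0<\eta<\rho^{-1/2}:(w-1)\eta<1\},\qquad
 \Lambda=\inf_{\eta\in\mathcal I}\cE(\eta).
\]
Then $\Lambda=E_+$ if $w\le w_c(\rho)$. Otherwise
$\Lambda=\cE(1/(w-1))>E_+$, which is the limit in
Theorem~\ref{thm:main}(d).

\section{Exact softmax reduction}\label{sec:softmax}

Cram\'er's moderate deviation theorem gives, for fixed $s>0$,
\begin{equation}\label{eq:chi}
 \Pp\Bigl(\pm\bigl(|q|^2/p-1\bigr)>2s\sqrt{\log\ell/p}\Bigr)=\ell^{-s^2+o(1)}.
\end{equation}
Hence the shell
\[
 \Omega=\Bigl\{x\in\R^p:\bigl||x|^2/p-1\bigr|\le10\sqrt{\log\ell/p}\Bigr\}
\]
satisfies $\Pp(q\notin\Omega)\le\ell^{-20}$. With high probability it contains
all queries and keys.

Let $\Phi_n(x)\in\R^{N_n}$ list the orthonormal Hermite polynomials of total
degree $n$, and let $\Phi_{<r}(x)\in\R^{M_r}$ list those of degree less than
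$r$. The matrix with rows $\Phi_n(q_i)^\top$ is written $\Phi_n(Q)$. Mehler's
formula reads
\begin{equation}\label{eq:mehler}
 \sum_{n\ge0}s^n\Phi_n(x)^\top\Phi_n(y)
 =(1-s^2)^{-p/2}\exp\frac{2s\,x^\top y-s^2(|x|^2+|y|^2)}{2(1-s^2)},
 \qquad|s|<1.
\end{equation}
Choose $t\in(0,1)$ with $t/(1-t^2)=\beta/\sqrt p$. Then
$t^n=(1+o(1))(\beta/\sqrt p)^n$ uniformly for $n\le r$, and
$\tilde b:=t^{2r}N_r=(1+o(1))b$. Define
\[
 \cM=\frac1{\sqrt{\tilde b\ell}}\sum_{n\ge0}t^n\Phi_n(Q)\Phi_n(K)^\top=Y_<+Y,
\]
where $Y_<$ contains the terms $n<r$ and $Y$ the terms $n\ge r$.

\begin{lemma}[Reduction to the Mehler matrix]\label{lem:reduction}
Uniformly in $k\le\ell$, one has
$\ell s_k(A)^2/b=(1+o_\Pp(1))\,s_k(\cM)^2$.
\end{lemma}

\begin{proof}
Put $e(x)=\exp(\beta t|x|^2/(2\sqrt p))$. By \eqref{eq:mehler}, exactly,
\[
 A_{ij}=\sqrt{\tilde b/\ell}\;
 \frac{(1-t^2)^{p/2}e(q_i)}{Z_i/\ell}\;\cM_{ij}\;e(k_j).
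\]
Uniformly on $\Omega$, $e(x)\to e^{\beta^2/2}$, while
$(1-t^2)^{p/2}\to e^{-\beta^2/2}$. Given $q_i\in\Omega$, the summands of $Z_i$
are independent, with mean $e^{\beta^2/2}+o(1)$ and bounded fourth moments. A
fixed deviation of $Z_i/\ell$ therefore has probability $O(\ell^{-2})$, and
$\max_i|Z_i/\ell-e^{\beta^2/2}|\toP0$. Thus
$A=\sqrt{\tilde b/\ell}\,D_1\cM D_2$ with diagonal matrices satisfying
$\norm{D_i-I}\toP0$. Such factors multiply every singular value by
$1+o_\Pp(1)$.
\end{proof}

\section{Concentration of the Hermite features}\label{sec:features}

\subsection{The radial weight}

Define
\[
 \omega(x)=\exp\bigl(r(|x|^2/p-1)\bigr),
\]
and write $\omega$ for $\omega(q)$. On $\Omega$, $|\log\omega(x)|\le C$. By
\eqref{eq:chi},
\begin{equation}\label{eq:omega-tail}
 \ell\,\Pp(\omega>w')\to0\quad(w'>w),\qquad
 \ell\,\Pp(\omega>w')\to\infty\quad(1<w'<w).
\end{equation}
The chi-square moment generating function gives
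$1\le\E\omega^\lambda\le e^{2\lambda^2r^2/p}$ for $|\lambda|\le p/(4r)$.
Consequently
\begin{equation}\label{eq:omega-mom}
 \E\omega=1+O(r^2/p),\qquad \E(\omega-1)^2=O(r^2/p),\qquad
 \norm{\omega-1}_{r+8}\to0 .
\end{equation}
For the last assertion, fix $\lambda\ge1$ and use
$|\omega-1|\le e^{\lambda|\log\omega|}/\lambda$. Since $r^3=o(p)$, the upper
limit of the norm is at most $2/\lambda$, and $\lambda$ is arbitrary.

Let $J_n(x)$ be the Jacobian of $x\mapsto\omega(x)^{-1/2}\Phi_n(x)$. Dividing
by $\omega^{1/2}$ cancels the leading part of the radial derivative.

\begin{lemma}[Pointwise estimates]\label{lem:pointwise}
Uniformly for $x\in\Omega$:
\begin{enumerate}
\item[(i)] $|\Phi_n(x)|^2=(1+o(1))\omega(x)N_n$ when $|n-r|$ is bounded;
\item[(ii)] $|\Phi_n(x)|^2\le C\,400^{|n-r|}N_n$ for all $n\ge0$;
\item[(iii)] $\norm{J_n(x)}^2\le C^{1+|n-r|}N_n\,r/p$ for all $n\ge0$.
\end{enumerate}
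\end{lemma}

\begin{proof}
Put $u=|x|^2\in[p/2,2p]$. By \eqref{eq:mehler},
\[
 \sum_ns^n|\Phi_n(x)|^2=(1-s^2)^{-p/2}e^{us/(1+s)}
 =e^{us}\exp\sum_{j\ge2}c_js^j,\qquad|c_j|\le3p .
\]
Extract the coefficient of $s^n$ and use $n!/(n-j)!\le n^j$. For
$n\le p^{2/5}$, it differs from $u^n/n!$ by a relative error of at most
\[
 \exp\frac{3p(n/u)^2}{1-n/u}-1=o(1).
\]
So $|\Phi_n(x)|^2=(1+o(1))(u/p)^nN_n$ in that range. Since
$(u/p)^r=(1+o(1))\omega(x)$, this proves (i), and (ii) for $n\le p^{2/5}$.
If $n>p^{2/5}$, then $n\ge2r$. The generating function is at most $e^{3ps}$
for $0<s\le1/2$. Taking $s=n/(2(p+n))$ gives
$|\Phi_n(x)|^2\le(4e^{3/2})^nN_n\le400^{n-r}N_n$.

Each Hermite chaos is invariant under rotations. Hence $J_n^\top J_n$ commutes
with the orthogonal maps fixing $x$; it preserves $\R x$ and is scalar on
$x^\perp$. Differentiating the Hermite polynomials gives
$\norm{\nabla\Phi_n}_{\rm F}^2=(p+n-1)|\Phi_{n-1}|^2$, and
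$(p+n-1)N_{n-1}=nN_n$. By (ii), the eigenvalue on $x^\perp$ is at most
$C400^{|n-r|}nN_n/(p-1)$.

In the radial direction, the Hermite equation
$x\cdot\nabla\Phi_n=n\Phi_n+\Delta\Phi_n$ gives
\[
 J_n(x)x=\omega(x)^{-1/2}\bigl((n-ru/p)\Phi_n(x)+\Delta\Phi_n(x)\bigr),
 \qquad|n-ru/p|\le|n-r|+C .
\]
If $h$ is a unit vector of the $n$th chaos, then $\Delta h$ lies in chaos
$n-2$, and
$\norm{\Delta h}_2^2\le p\,\E\norm{\nabla^2h}_{\rm F}^2=pn(n-1)$. Thus
$|\Delta\Phi_n(x)|^2\le pn^2|\Phi_{n-2}(x)|^2$. As $N_{n-2}\le n^2N_n/p^2$,
the radial eigenvalue is at most
\[
 C400^{|n-r|}\bigl((1+|n-r|)^2+n^4/p\bigr)N_n/p .
\]
Now use $n\le2^{|n-r|}r$ and $r^3\le p$.
\end{proof}

The degrees will be summed against the weights
\[
 \varpi_n=N_n/M_r\quad(n<r),\qquad
 \varpi_n=t^{2(n-r)}N_n/N_r\quad(n\ge r).
\]
These satisfy $\varpi_{n-1}/\varpi_n\le r/p$ for $1\le n<r$, and
\begin{equation}\label{eq:ratio}
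 \frac{\varpi_{n+1}}{\varpi_n}\le\beta^2\Bigl(\frac1{n+1}+\frac1p\Bigr)
 \qquad(n\ge r).
\end{equation}
For each fixed $a\ge1$ it follows that
\begin{equation}\label{eq:weights}
 \sum_na^{|n-r|}\varpi_n\le C_a,\qquad\sum_{n>r}\varpi_n\to\kappa .
\end{equation}

\subsection{Admissible feature maps}

Gaussian hypercontractivity \cite{Janson} is used in two forms. A
Hilbert-space-valued polynomial $h$ of degree at most $n$ satisfies
$\norm h_m\le(m-1)^{n/2}\norm h_2$ for $m\ge2$. A scalar function with chaos
expansion $h=\sum h_n$ satisfies $\norm h_{1+a}^2\le\sum a^n\norm{h_n}_2^2$
for $a\ge1$.

Set $L^2=r/p+\ell^{-1/3}$ and $\varepsilon^2=L^2\log\ell$. By
\eqref{eq:scales},
\begin{equation}\label{eq:eps}
 r^2/p\le L,\qquad\varepsilon\le p^{-1/7},\qquad
 (r+\log p)\,\varepsilon^2=O(1).
\end{equation}
Consider a smooth map $y$ from $\R^p$ into a Euclidean space of dimension
$O(\ell)$. Write $y=y(q)$ and $\Sigma=\ell\,\E yy^\top$. For a deterministic
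matrix $B$ with $\norm B\le1$, put
\[
 \Delta_B=\omega^{-1/2}|By|-\bigl(\Tr(B\Sigma B^\top)/\ell\bigr)^{1/2}.
\]
Call $y$ \emph{admissible} if the following hold uniformly in $B$ and $v$.
\begin{itemize}
\item[(A1)] $\norm{\Delta_B}_8\le CL$, and
$\Pp(|\Delta_B|>CsL)\le2e^{-s^2}+\ell^{-5}$ for $s\ge1$.
\item[(A2)] $\norm{v^\top y}_{1+a}^2\le Ca^r|v|^2/\ell$ for $1\le a\le3$.
\end{itemize}
Condition (A2) includes $\norm\Sigma\le C$. From (A1) and
\eqref{eq:omega-mom},
\begin{equation}\label{eq:conc}
 \Pp(|\Delta_B|>C\varepsilon)\le3\ell^{-5},\qquad
 \sup_{\norm B\le1}\E\bigl|y^\top By-\Tr(\Sigma B)/\ell\bigr|^2\to0 .
\end{equation}
The second statement is immediate for positive semidefinite $B$, by applying
(A1) to $B^{1/2}$. It extends to complex square $B$ by symmetrizing and
splitting. It is the hypothesis of the Bai--Zhou theorem
\cite[Theorem~1.1]{BZ}: if also $\dim(y)/\ell\to c\in(0,\infty)$ and
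$\ESD(\Sigma)\Rightarrow\pi'$, then
$\ESD(\sum_{i\le\ell}y(q_i)y(q_i)^\top)\Rightarrow\pi'\boxtimes\MP_c$.

\begin{lemma}[Gradient criterion]\label{lem:gradient}
Let $J$ be the Jacobian of $\omega^{-1/2}y$ at $q$. If $\norm\Sigma\le C$ and,
for some constant $C_0$,
\begin{equation}\label{eq:gradient}
 \E\bigl[\norm J^8\ind\{\norm J>C_0L\}\bigr]\le\ell^{-8},
\end{equation}
then (A1) holds.
\end{lemma}

\begin{proof}
This is the Maurey--Pisier argument \cite{Pisier} with a truncation. The
smooth function $F=(|By|^2/\omega+L^2)^{1/2}$ has $|\nabla F|\le\norm J$. With
$q_\alpha=q\sin\alpha+q'\cos\alpha$,
\[
 F(q)-F(q')=\int_0^{\pi/2}\nabla F(q_\alpha)^\top\dot q_\alpha\,d\alpha=U+V,
\]
where $U$ is the part of the integral on which
$\norm{J(q_\alpha)}\le C_0L$. For each $\alpha$, the vectors $q_\alpha$ and
$\dot q_\alpha$ are independent and standard Gaussian. Jensen's inequality
gives $\E e^{\lambda U}\le e^{C\lambda^2L^2}$ for real $\lambda$, and
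$\E V^8\le C\ell^{-8}$. Both bounds persist after averaging over $q'$. As
$L^8\ge\ell^{-4/3}$, the two estimates of (A1) follow with $F-\E F$ in place
of $\Delta_B$.

It remains to identify the center. Since $|F-\omega^{-1/2}|By||\le L$,
\[
 \bigl(\Tr(B\Sigma B^\top)/\ell\bigr)^{1/2}=\bigl\lVert|By|\bigr\rVert_2
 =(\E\omega)^{1/2}\,\E F+O(L).
\]
The left side is bounded, and $\E\omega=1+O(L)$ by \eqref{eq:omega-mom} and
\eqref{eq:eps}. So it differs from $\E F$ by $O(L)$.
\end{proof}

\begin{lemma}\label{lem:poly}
The map $\Phi_{<r}/\sqrt\ell$ is admissible. If $\rho>0$, so is
$\Phi_r/\sqrt\ell$. In both cases $\Sigma=I$.
\end{lemma}

\begin{proof}
Hypercontractivity gives (A2). In both cases $N_n/\ell\le C\varpi_n$ for the
degrees involved. Lemma~\ref{lem:pointwise}(iii) and \eqref{eq:weights} give
$\norm J^2\le Cr/p$ on $\Omega$. Moreover
$J=\omega^{-1/2}(\nabla y-(r/p)yq^\top)$ and
$\E\norm{\nabla y}_{\rm F}^2\le Cr$, so $\E\norm J^{16}\le C^r$ by H\"older's
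inequality and hypercontractivity. By Cauchy--Schwarz, the left side of
\eqref{eq:gradient} is at most $\ell^{-10+o(1)}$.
\end{proof}

\section{Upper spectral confinement}\label{sec:confinement}

The condition $wg<1$ in the next proposition is the only place where the
largest weight restricts the upper bound.

\begin{proposition}[Confinement with random weights]\label{prop:confine}
Let $y$ be admissible, $y_i=y(q_i)$ and $S=\sum_{i\le\ell}y_iy_i^\top$. Fix a
sign $\varsigma\in\{1,-1\}$ and constants $c,z\in\R$ and $g>0$, with $wg<1$ if
$\varsigma=1$. Suppose that
\[
 \limsup\lambda_{\max}(c\Sigma)<z,\qquad
 g_0:=\limsup\frac1\ell\Tr\bigl(\Sigma(z-c\Sigma)^{-1}\bigr)<g,\qquad
 \frac{\varsigma}{1-\varsigma g}\le c .
\]
Then $\lambda_{\max}(\varsigma S)\le z+o_\Pp(1)$.
\end{proposition}

\begin{proof}
Interpolate between $c\Sigma$ and $\varsigma S$ by
\[
 H_j=\varsigma\sum_{i\le j}y_iy_i^\top+(1-j/\ell)\,c\Sigma,
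 \qquad0\le j\le\ell.
\]
Let $n_j(z')$ be the number of eigenvalues of $H_j$ above $z'$. Probabilities
and expectations concerning $y=y_{j+1}$ are conditional on $q_1,\dots,q_j$.

If a symmetric matrix $T$ is positive definite on a subspace $V$, let
$T_V^{-1}$ be the inverse of its compression to $V$, extended by zero. Then
\begin{equation}\label{eq:variational}
 u^\top T_V^{-1}u=\sup_{v\in V}(2u^\top v-v^\top Tv).
\end{equation}
Removing $k$ dimensions from $V$ decreases $T_V^{-1}$ by a positive
semidefinite matrix of rank $k$.

\paragraph{Step 1: a barrier on a subspace of small codimension.}
Put $\Gamma=(\log p)^2$. We construct decreasing subspaces $V_j$, depending
only on $q_1,\dots,q_j$, on which $z-H_j$ is positive definite. With high
probability, for all $j$, the matrices $G_j=(z-H_j)_{V_j}^{-1}$ will satisfy
\begin{equation}\label{eq:step1}
 \norm{G_j}\le\Gamma,\qquad\operatorname{codim}V_j\le C\ell/\Gamma,\qquad
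 \Tr(\Sigma G_j)/\ell\le g_0+o(1).
\end{equation}
Let $V_0$ be the whole space. Given $G=G_j$, call $y=y_{j+1}$ \emph{regular} if
\[
 |y^\top By-\Tr(\Sigma B)/\ell|\le p^{-1/8}\norm B
 \qquad\text{for }B\in\{G,\,G^2,\,G\Sigma G\}.
\]
By \eqref{eq:omega-mom}, $\Pp(|\omega-1|>p^{-1/7})\le Cp^{-1/21}$. Together
with \eqref{eq:eps} and \eqref{eq:conc}, this shows that $y$ is irregular with
probability at most $Cp^{-1/21}$. Stop the construction if more than
$\ell/\Gamma^3$ irregular vectors occur. By Markov's inequality, the
probability of stopping tends to zero.

Suppose $y$ is regular. Inductively $y^\top Gy\le g$. Hence
$z-H_j-\varsigma yy^\top$ is positive definite on $V_j$, with inverse
\[
 G'=G+\chi'Gyy^\top G\preceq CG,\qquad
 \chi'=\frac{\varsigma}{1-\varsigma y^\top Gy}\le c,\qquad|\chi'|\le C.
\]
The inverse of $z-H_{j+1}$ on $V_j$ is then
$G''=G'-(c/\ell)G'\Sigma G'+O(\Gamma^3/\ell^2)$ in operator norm. Since $G'-G$
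has rank at most one, regularity gives, for $\Theta\in\{I,\Sigma\}$,
\[
 \Tr(\Theta G'')-\Tr(\Theta G)
 =\frac{\chi'-c}{\ell}\Tr(G\Theta G\Sigma)+O(\Gamma^2p^{-1/8})
 \le C\Gamma^2p^{-1/8}.
\]
If $y$ is irregular, first replace $V_j$ by $V_j\cap y^\perp$, and let $G''$
be the inverse of $z-H_{j+1}$ there. Only the term $c\Sigma/\ell$ can now
increase the two traces, and it does so by at most $C\Gamma^2$.

In either case, obtain $V_{j+1}$ by removing the eigenvectors of $G''$ with
eigenvalue above $\Gamma$. Each removal lowers the trace by at least $\Gamma$
and does not raise the trace against $\Sigma$. The total increase of either
trace over all steps is at most $C\ell(\Gamma^2p^{-1/8}+\Gamma^{-1})=o(\ell)$.
Since $\Tr G_0\le C\ell$, at most $C\ell/\Gamma$ eigenvectors are removed.
This closes the induction and proves \eqref{eq:step1}. In particular
$\max_jn_j(z)\le C\ell/\Gamma$ with high probability.

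\paragraph{Step 2: an improvement statement.}
Fix $\delta>0$ and $z'\ge z$. Suppose that $\max_jn_j(z')\le\mu\ell$ with high
probability. Let $\gamma\to\infty$, and suppose that one of the following
holds:
\begin{itemize}
\item[(I)] $\gamma=O(r+\log p)$ and $\gamma\mu\to0$;
\item[(II)] $\gamma=(2/\delta)\log\ell$ and $\mu\le9^{-r}p^{-C_2}$, where
$C_2\ge1$ is a sufficiently large constant.
\end{itemize}
Steps 3--5 show that, with high probability,
\begin{equation}\label{eq:improve}
 \max_jn_j(z'+4\delta)\le\ell e^{-\gamma\delta}.
\end{equation}

\paragraph{Step 3: one update of the exponential potential.}
Put $\Psi_j=\Tr e^{\gamma H_j}$. Suppose that \eqref{eq:step1} and
$n_j(z')\le\mu\ell$ hold at time $j$. Define
\[
 H=H_j-\frac{c\Sigma}{\ell},\qquad P=\ind\{H>z'+\delta\},\qquad
 R=(z'+2\delta-H)^{-1}_{\ker P},\qquad W=Pe^{\gamma H}.
\]
Then $\operatorname{rank}P\le\mu\ell$ and $\norm R\le1/\delta$. Replacing
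$\ker P$ by $\ker P\cap V_j$ changes $R$ by a matrix of rank $o(\ell)$ and
norm at most $1/\delta$. By \eqref{eq:variational}, the result is at most
$G_j$. Hence $\Tr(\Sigma R)/\ell\le g_0+o(1)$.

Fix $w'>w$, with $w'g<1$ if $\varsigma=1$. For $y=y_{j+1}$, put
$\omega=\omega(q_{j+1})$ and $\xi=|Py|^2$, and let
\[
 \cG=\{\omega\le w',\quad y^\top Ry\le g\omega,\quad
 \xi\le C(\mu+\varepsilon^2)\}.
\]
By \eqref{eq:omega-tail} and \eqref{eq:conc}, $\Pp(\cG^c)=o(1/\ell)$
uniformly. On $\cG$ the number $\chi=\varsigma/(1-\varsigma g\omega)$ is
bounded. For real $u,v$,
\[
 \frac{u^2}{g\omega}+\chi v^2-\varsigma(u+v)^2
 =\frac{1-\varsigma g\omega}{g\omega}\,(u-g\omega\chi v)^2\ge0 .
\]
Writing $y_0=(I-P)y$, this gives
\[
 H_{j+1}=H+\varsigma yy^\top\preceq
 H+\frac{y_0y_0^\top}{g\omega}+\chi\,Pyy^\top P .
\]
The right side is block diagonal. The block on $\ker P$ has top eigenvalue at
most $z'+2\delta$, because $y^\top Ry\le g\omega$. Its other eigenvalues
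interlace those of $H$ on $\ker P$. To the other block apply the
Golden--Thompson inequality $\Tr e^{T+T'}\le\Tr(e^Te^{T'})$. On $\cG$ this
yields
\begin{equation}\label{eq:update}
 \Psi_{j+1}\le\Tr e^{\gamma H}+e^{\gamma(z'+2\delta)}
 +\frac{e^{\gamma\chi\xi}-1}{\xi}\,y^\top Wy ,
\end{equation}
where the quotient is read as $\gamma\chi$ if $\xi=0$. Convexity of the trace
exponential also gives
\begin{equation}\label{eq:drift}
 \Tr e^{\gamma H}\le\Psi_j-\frac{\gamma c}\ell\Tr(\Sigma e^{\gamma H})
 \le\Psi_j-\frac{\gamma c}\ell\Tr(\Sigma W)+C\gamma e^{\gamma(z'+\delta)}.
\end{equation}

\paragraph{Step 4: the error term.}
Let $\chi_0=\varsigma/(1-\varsigma g)\le c$. Then
\[
 Z:=\Bigl|\ind_\cG\frac{e^{\gamma\chi\xi}-1}{\gamma\xi}-\chi_0\Bigr|
 \le C\bigl(\ind_{\cG^c}+|\omega-1|+Z'\bigr),\qquad
 Z':=\ind_\cG\,\gamma\xi\,e^{C\gamma\xi}.
\]
We claim that
\begin{equation}\label{eq:tilt}
 \sup_{|v|=1}\ell\,\E\bigl[Z\,(v^\top y)^2\bigr]=o(1).
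\end{equation}
Apply H\"older's inequality and (A2), once with $a=1+2/r$ and once with $a=3$.
For any $U\ge0$ and unit $v$,
\[
 \ell\,\E[U(v^\top y)^2]\le C\min\bigl\{\norm U_{r+1},\,3^r\norm U_2\bigr\}.
\]
The terms $\ind_{\cG^c}$ and $|\omega-1|$ tend to zero in $L^{r+1}$, by
$r=o(\log\ell)$ and \eqref{eq:omega-mom}.

In case (I), $Z'$ is bounded, by \eqref{eq:eps}. Use (A1) with
$s^2=\sqrt{r\log\ell}$, so that $r\ll s^2\ll\log\ell$. On $\cG$, outside an
event of probability $3e^{-s^2}$,
\[
 \gamma\xi\le C\gamma(\mu+s^2L^2)
 =C\gamma\mu+C\gamma\varepsilon^2s^2/\log\ell=o(1).
\]
Hence $\norm{Z'}_{r+1}\to0$.

In case (II), \eqref{eq:scales} and \eqref{eq:eps} give $\gamma\xi\le C\log p$
on $\cG$. Thus $Z'\le p^{C_1}\xi\ind_\cG$, with $C_1$ independent of $C_2$.
Since $\xi\le C$ on $\cG$ and $\E\xi\le C\mu$,
\[
 3^r\norm{Z'}_2\le C3^rp^{C_1}\sqrt\mu\to0
\]
when $C_2>2C_1$. This proves \eqref{eq:tilt}.

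\paragraph{Step 5: the supermartingale.}
Take the expectation of \eqref{eq:update} on $\cG$. Use \eqref{eq:drift},
$\E y^\top Wy=\Tr(\Sigma W)/\ell$ and $\chi_0\le c$. Apply \eqref{eq:tilt} to
the eigenvectors of $W$, noting that $\Tr W\le2\Psi_j$. This gives
\[
 \E[\ind_\cG\Psi_{j+1}]\le(1+e_\ell)\Psi_j+f_\ell,\qquad
 0\le e_\ell=o(\gamma/\ell),\quad f_\ell=C\gamma e^{\gamma(z'+2\delta)},
\]
with $e_\ell$ deterministic. Let $\widetilde\Psi_j=\Psi_j$ if the hypotheses of
Step~3 and the event $\cG$ held at all earlier steps, and
$\widetilde\Psi_j=0$ otherwise. With high probability
$\widetilde\Psi_j=\Psi_j$ for all $j$. The process
\[
 (1+e_\ell)^{\ell-j}\bigl(\widetilde\Psi_j+(\ell-j)f_\ell\bigr)
\]
is a nonnegative supermartingale, with initial value at most
$\ell e^{\gamma(z'+2\delta)+o(\gamma)}$. By the maximal inequality,
$\max_j\Psi_j\le\ell e^{\gamma(z'+3\delta)}$ with high probability. This
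implies \eqref{eq:improve}.

\paragraph{Step 6: three iterations.}
Start from $z'=z$ and $\mu=C/(\log p)^2$. Case (I) with
$\gamma=(2/\delta)\log p$ gives $\mu=p^{-2}$ at level $z+4\delta$. Case (I)
with $\gamma=(3r+C_2\log p)/\delta$ then gives $\mu\le9^{-r}p^{-C_2}$ at level
$z+8\delta$. Finally, case (II) gives $n_\ell(z+12\delta)\le1/\ell<1$. Since
$\delta$ is arbitrary, the proposition follows.
\end{proof}

\begin{corollary}[Hermite feature matrices]\label{cor:features}
One has $\norm{\Phi_{<r}(K)^\top\Phi_{<r}(K)/\ell-I}\toP0$, and likewise for
$Q$. The matrix $T=\Phi_r(K)\Phi_r(K)^\top/N_r$ satisfies
$\ESD(T)\Rightarrow\MP_\rho$ in probability, and
\[
 \norm T\le\frac{(1+\eta)(1+\rho\eta)}\eta+o_\Pp(1)
 \qquad\text{whenever }\eta>0,\ (w-1)\eta<1 .
\]
\end{corollary}

\begin{proof}
For $\Phi_{<r}/\sqrt\ell$ one has $g_0=0$, since $M_r=o(\ell)$. Apply
Proposition~\ref{prop:confine} with both signs, taking $c=\varsigma+\delta$,
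$z=\varsigma+2\delta$ and $g$ small.

Let $\rho>0$. For $\Phi_r/\sqrt\ell$ take $\varsigma=1$, $g=\eta/(1+\eta)$,
$c=1+\eta$, and any
\[
 z>c+\frac1{\rho g}=\frac{(1+\eta)(1+\rho\eta)}{\rho\eta}.
\]
Then $g_0=1/(\rho(z-c))<g$ and $wg<1$. Multiplying the resulting bound by
$\ell/N_r$ gives the bound on $\norm T$. The limit of $\ESD(T)$ follows from
the Bai--Zhou theorem.

Let $\rho=0$. Add independent keys until there are $\lceil\rho'N_r\rceil$ of
them, for a small $\rho'>0$. This can only increase $\norm T$. It changes
$\log\ell$ by $O(\log p)$, so $\theta$ is unchanged. Apply the previous case
and let $\rho'\downarrow0$. Finally, the off-diagonal part of $T$ has expected
squared Frobenius norm $\ell(\ell-1)/N_r=o(\ell)$. By
Lemma~\ref{lem:pointwise}(i) and \eqref{eq:omega-mom}, all but $o_\Pp(\ell)$
diagonal entries are $1+o(1)$. Thus $\ESD(T)\Rightarrow\delta_1$.
\end{proof}

\section{Conditioning on the keys}\label{sec:keys}

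Put $a_n=(\varpi_n/N_n)^{1/2}$ for $n\ge r$, so that
$a_n^2=t^{2(n-r)}/N_r$. Given $K$, the rows of $Y$ are the independent vectors
$y(q_i)$, where
\[
 y(x)=\frac1{\sqrt\ell}\bigl(f(x,k_j)\bigr)_{j\le\ell},\qquad
 f(x,k)=\sum_{n\ge r}a_n\Phi_n(x)^\top\Phi_n(k).
\]
Their second-moment matrix, multiplied by $\ell$, is $\Sigma_K=T+E^{(1)}$, where
\[
 E^{(a)}=\sum_{n>r}a^{n-r}a_n^2\,\Phi_n(K)\Phi_n(K)^\top .
\]

\subsection{Conditional covariance}

\begin{lemma}[The degrees above $r$]\label{lem:tail}
One has $\norm{E^{(1)}-\kappa I}\toP0$, and $\norm{E^{(3)}}\le C$ with high
probability.
\end{lemma}

\begin{proof}
Fix $a\in\{1,3\}$. With high probability $E^{(a)}$ is the Gram matrix of the
vectors $\psi_j=\psi(k_j)$, where
\[
 \psi(x)=\ind_\Omega(x)\bigoplus_{n>r}a^{(n-r)/2}a_n\Phi_n(x).
\]
By Lemma~\ref{lem:pointwise}(ii) and \eqref{eq:weights}, $|\psi|^2\le C$. For
$a=1$, $|\psi|^2\to\kappa$ uniformly on $\Omega$. Indeed, if $r\to\infty$ this
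follows from Lemma~\ref{lem:pointwise}(ii) and \eqref{eq:ratio}. If $r$ is
constant, it follows from Lemma~\ref{lem:pointwise}(i) and dominated
convergence.

It remains to show that the off-diagonal part $O$ of the Gram matrix tends to
zero. We use the decoupling method of \cite[Section~5.5]{V}. Orthogonality of
the Hermite polynomials gives
\[
 \norm{\E\,\psi(k)\otimes\psi(k)}\le at^2/N_r\le C/(p\ell).
\]
Hypercontractivity in the pair $(k,k')$ and \eqref{eq:weights} give
\[
 \norm{\langle\psi(k),\psi(k')\rangle}_{16}
 \le\sum_{n>r}15^na^{n-r}\varpi_nN_n^{-1/2}\le C^r\ell^{-1/2}.
\]
Let $\Xi_j=\sum_{i\ne j}\langle\psi_i,\psi_j\rangle^2$. Its mean given
$\psi_j$ is at most $C/p$. By the Marcinkiewicz--Zygmund inequality, its
deviation from that mean has $L^8$ norm at most $\ell^{-1/2+o(1)}$. Hence
$\E\max_j\Xi_j\le C/p+\ell^{-1/3}$.

Let $\mathcal J$ be a uniformly random subset of $\{1,\dots,\ell\}$. Jensen's
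inequality gives $\E\norm O^2\le16\,\E\norm{O_{\mathcal J,\mathcal J^c}}^2$.
Given $\mathcal J$ and $(\psi_i)_{i\in\mathcal J}$, the columns $u_j$ of this
block are independent. They satisfy $|u_j|^2\le\Xi_j$ and
$\norm{\E u_ju_j^\top}\le C(1+\norm O)/(p\ell)$. For independent vectors in
dimension at most $\ell$, \cite[Theorem~5.1]{Tropp} gives
\[
 \E\Bigl\lVert\sum_ju_ju_j^\top\Bigr\rVert
 \le2\Bigl\lVert\sum_j\E u_ju_j^\top\Bigr\rVert
 +C\log\ell\;\E\max_j|u_j|^2 .
\]
Therefore
\[
 \E\norm O^2\le\frac Cp\,(1+\E\norm O)
 +C\log\ell\,\Bigl(\frac1p+\ell^{-1/3}\Bigr).
\]
The left side is finite, so it tends to zero.
\end{proof}

Together with Corollary~\ref{cor:features}, this gives
\begin{equation}\label{eq:SigmaK}
 \ESD(\Sigma_K)\Rightarrow\pi\ \text{ in probability},\qquad
 \norm{\Sigma_K}\le\frac1{x(\eta)}+o_\Pp(1)\quad(\eta\in\mathcal I).
\end{equation}

\subsection{Conditional admissibility and the upper bound}

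\begin{lemma}\label{lem:admissible}
With high probability over $K$, the map $y$ is admissible, with constants
independent of $K$.
\end{lemma}

\begin{proof}
For $1\le a\le3$, hypercontractivity in $q$ gives
$\norm{v^\top y}_{1+a}^2\le a^r\,v^\top(T+E^{(3)})v/\ell$. This proves (A2).

For (A1), put $\phi(x,k)=\nabla_x(\omega(x)^{-1/2}f(x,k))$. Then
\[
 J^\top J=\frac1\ell\sum_j\phi(q,k_j)\phi(q,k_j)^\top,\qquad
 \E_KJ^\top J=\sum_{n\ge r}a_n^2J_n(q)^\top J_n(q).
\]
By Lemma~\ref{lem:pointwise}(iii) and \eqref{eq:weights}, the second matrix has
norm at most $Cr/p$ when $q\in\Omega$.

The $n$th term of $f(q,k)$ has degree $2n$ and squared $L^2$ norm $\varpi_n$.
Its gradient in $q$ has squared $L^2$ norm $n\varpi_n$. Since
$\phi=\omega^{-1/2}(\nabla_qf-(r/p)fq)$, hypercontractivity and
\eqref{eq:weights} give $\E|\phi(q,k)|^m\le C_m^r=\ell^{o(1)}$ for each fixed
$m$. In particular $\E\norm J^{16}\le\ell^{o(1)}$. Apply the
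Marcinkiewicz--Zygmund inequality for the Frobenius norm, conditionally on
$q$. For each fixed $m\ge2$,
\[
 \bigl\lVert\,\norm{J^\top J-\E_KJ^\top J}_{\rm F}\bigr\rVert_m
 \le\ell^{-1/2+o(1)}.
\]
Taking $m$ large gives $\Pp(\norm J^2>Cr/p+\ell^{-1/3})\le2\ell^{-20}$. The
left side of \eqref{eq:gradient} thus has mean at most $\ell^{-10+o(1)}$ over
$K$. Markov's inequality and Lemma~\ref{lem:gradient} finish the proof.
\end{proof}

Choose sets of key matrices, of probability tending to one, on which
Lemma~\ref{lem:admissible}, \eqref{eq:SigmaK} and the first assertion of
Corollary~\ref{cor:features} hold with deterministic errors. The arguments
below apply along every deterministic sequence of keys from these sets. Their
conclusions therefore hold unconditionally.

\begin{proposition}\label{prop:upper}
One has $\ESD(Y^\top Y)\Rightarrow\nu$ in probability, and
$\norm Y^2\le\Lambda+o_\Pp(1)$.
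\end{proposition}

\begin{proof}
The first assertion is the Bai--Zhou theorem. For the second, fix
$\eta\in\mathcal I$ and $z>\cE(\eta)$, and write $x=x(\eta)$ and
$\cE=\cE(\eta)$. Apply Proposition~\ref{prop:confine} with
\[
 \varsigma=1,\qquad c=xz,\qquad
 g=1-\frac1{x\cE}=1-\frac{1+\rho\eta}{D(\eta)} .
\]
Using \eqref{eq:SigmaK} at a slightly larger point of $\mathcal I$ gives
$\limsup x\norm{\Sigma_K}<1$, which is the first hypothesis. By
\eqref{eq:SigmaK} and \eqref{eq:param}, $g_0=(\cE-1/x)/z<g$. Also
$1/(1-g)=x\cE\le c$. If $w=1$, then $wg<1$ is clear. If $w>1$, then $\kappa=0$
and $g=\eta/(1+\eta)$, so $wg<1$ is the condition $(w-1)\eta<1$. Hence
$\norm Y^2\le z+o_\Pp(1)$. Take the infimum over $z$ and $\eta$.
\end{proof}

\section{Completion of the proof}\label{sec:completion}

By Lemma~\ref{lem:reduction}, it is enough to work with $\cM=Y_<+Y$.

\subsection{The polynomial modes and the subcritical edge}

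The matrix $Y_<$ equals
$(\tilde b\ell)^{-1/2}\Phi_{<r}(Q)\operatorname{diag}(t^n)\Phi_{<r}(K)^\top$,
where $t^n$ is repeated $N_n$ times. By Corollary~\ref{cor:features}, its
nonzero singular values are $(1+o_\Pp(1))t^n(\ell/\tilde b)^{1/2}$, with these
multiplicities. The smallest diverges, because
\[
 \frac{t^{2(r-1)}\ell}{\tilde b}=\frac{r\ell}{t^2pM_r}
 \ge\frac\ell{\beta^2M_r}\to\infty .
\]
Since $\norm Y=O_\Pp(1)$, Weyl's inequality proves (a).

The rank of $Y_<$ is at most $M_r=o(\ell)$. Proposition~\ref{prop:upper}
therefore gives (b), and also
\begin{equation}\label{eq:final-upper}
 s_{M_r+1}(\cM)^2\le\norm Y^2\le\Lambda+o_\Pp(1).
\end{equation}
For each $\delta>0$, (b) places a positive fraction of the squared singular
values above $E_+-\delta$. So $\Lambda_{k_\ell}\ge E_+-o_\Pp(1)$ when
$k_\ell=o(\ell)$. If $w\le w_c(\rho)$, then $\Lambda=E_+$, and (c) follows.

\subsection{Heavy queries supply the matching lower bound}

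Now let $w>w_c(\rho)$, so that $\kappa=0$. Fix $k\ge1$ and
$E_+<z_0<z<\Lambda$. Write $z=\cE(\eta)$ with $1/(w-1)<\eta<\eta_*$. By
\eqref{eq:edge},
\[
 g(z):=1-\frac1{z\,m(z)}=\frac\eta{1+\eta},\qquad1<\frac1{g(z)}<w .
\]
Choose $w_1\in(1/g(z),w)$. In view of \eqref{eq:final-upper}, it suffices to
prove that $s_{M_r+k}(\cM)^2\ge z-o_\Pp(1)$.

\paragraph{A trace identity.}
For $\operatorname{Im}\zeta>0$, put
\[
 \hat g=\frac1\ell\Tr\bigl(\Sigma_K(\zeta-Y^\top Y)^{-1}\bigr),\qquad
 \alpha_i=y_i^\top(\zeta-Y^\top Y+y_iy_i^\top)^{-1}y_i .
\]
By \eqref{eq:conc} and the rank-one resolvent bound,
$\E|\alpha_i-\hat g|\to0$ uniformly in $i$. The Schur complement formula gives
$\zeta(1-\alpha_i)[(\zeta-YY^\top)^{-1}]_{ii}=1$. These resolvent entries are
bounded by $1/\operatorname{Im}\zeta$. Averaging over $i$ and using
Proposition~\ref{prop:upper} gives
\begin{equation}\label{eq:ghat}
 \hat g\toP1-\frac1{\zeta\,m(\zeta)} .
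\end{equation}

\paragraph{Removing the polynomial part of the heavy rows.}
Let $\mathcal H$ be the set of the first $k$ indices with $\omega(q_i)>w_1$. By
\eqref{eq:omega-tail}, it exists with high probability, and all weights are
at most $w+1$ with high probability. A prime will denote deletion of the rows
in $\mathcal H$.

Lemma~\ref{lem:pointwise}(ii) gives $|\Phi_{<r}(q_i)|^2\le CM_r=o(\ell)$ on
$\Omega$. Hence $F=\Phi_{<r}(Q)'$ still satisfies
$\norm{F^\top F/\ell-I}\toP0$. As in the proof of (a),
$s_{M_r}(\cM')\toP\infty$. For $i\in\mathcal H$, define
\[
 v_i=F(F^\top F)^{-1}\Phi_{<r}(q_i),\qquad|v_i|^2=O_\Pp(M_r/\ell)=o_\Pp(1).
\]
The $i$th row of $Y_<$ is exactly $v_i^\top Y_<'$. Subtract $v_i^\top\cM'$ from
the $i$th row of $\cM$, for each $i\in\mathcal H$. This multiplies $\cM$ on
the left by $I+o_\Pp(1)$. It turns that row into
$y_i^\top-v_i^\top Y'=y_i^\top+o_\Pp(1)$.

Let $U$ be the $\ell\times k$ matrix with columns $y_i$, $i\in\mathcal H$, and
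let $S'=\cM'^\top\cM'$. It is now enough to show that, with high probability,
$S'+UU^\top$ has at least $M_r+k$ eigenvalues above $z$.

\paragraph{Counting eigenvalues.}
Form $S^\circ\preceq S'$ by keeping the top $M_r$ eigenvalues of $S'$ and
setting to zero all other eigenvalues above $z_0$. With high probability
$S^\circ$ has exactly $M_r$ eigenvalues above $z$, and
$B=(z-S^\circ)^{-1}$ has bounded norm. Only $o_\Pp(\ell)$ eigenvalues were
changed, because $z_0>E_+$. So $S^\circ-Y^\top Y$ has rank $o_\Pp(\ell)$, and
\eqref{eq:ghat} also holds with $S^\circ$ in place of $Y^\top Y$. Letting
$\zeta\to z$ gives $\Tr(\Sigma_KB)/\ell\toP g(z)$.

Condition on $K$, $\mathcal H$ and the queries outside $\mathcal H$. This fixes
$B$. The remaining $k$ queries are independent, each with the law of $q$ given
$\omega(q)>w_1$. That event has probability at least $1/\ell$, so the first
bound in \eqref{eq:conc} holds for them with failure probability
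$3\ell^{-4}$. Apply it to the square roots of the positive and negative parts
of $B$, and to the identity. For $i\in\mathcal H$ this gives
\[
 y_i^\top By_i=\omega(q_i)g(z)+o_\Pp(1),\qquad|y_i|=O_\Pp(1).
\]
For distinct $i,j\in\mathcal H$, condition also on $q_j$ and apply it to the
normalized row vector $(By_j)^\top$. This gives $y_i^\top By_j=o_\Pp(1)$. Since
$w_1g(z)>1$, it follows that $U^\top BU\succ I_k$ with high probability.

Let $n_+$ count positive eigenvalues. The two Schur complements of
$\left(\begin{smallmatrix}S^\circ-z&U\\U^\top&-I_k\end{smallmatrix}\right)$
give
\[
 n_+(S^\circ+UU^\top-z)=n_+(S^\circ-z)+n_+(U^\top BU-I_k)=M_r+k .
\]
As $S'\succeq S^\circ$, this proves (d) and completes the proof of
Theorem~\ref{thm:main}.\qed

\section{The critical context length}\label{sec:critical}

The threshold can now be expressed in terms of $\ell$ and $p$.

\begin{corollary}[Sharp range of sticking]\label{cor:critical}
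Fix $\beta>0$. Suppose that $\liminf\ell/p>0$ and
\[
 \log\ell=(\tau+o(1))\,p^{1/3}(\log p)^{2/3},\qquad0\le\tau<\infty .
\]
Every subsequence has a further subsequence on which \eqref{eq:regime} holds
for some $r$ and $\rho$, with $\theta=3\tau^{3/2}$. Along it,
$\Lambda_1\toP E_+$ if and only if
\[
 \tau\le\tau_c(\rho):=\Bigl(\frac13\log\frac{3+\sqrt{1+8\rho}}2\Bigr)^{2/3}.
\]
In particular, sticking always holds for $\tau\le\tau_0=\tau_c(0)$. For each
$\tau>\tau_0$ there is a sequence $\ell(p)$ for which it fails.
\end{corollary}

\begin{proof}
Choose $n\ge0$ with $N_n\le\ell<N_{n+1}$. The lower bound on $N_n$ in
Section~\ref{sec:model} gives $n=O(\log\ell/\log p)$. Along a subsequence,
either $\ell/N_n$ converges or it tends to infinity. Take $r=n$ in the first
case and $r=n+1$ in the second. Since $M_n=nN_n/p$ and
$M_{n+1}=(1+n/p)N_n$, we get $\ell/M_r\to\infty$ and $\ell/N_r=O(1)$. Along a
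further subsequence $\ell/N_r$ converges, and $r$ is constant or tends to
infinity.

If $\tau=0$, then $r=O(\log\ell/\log p)$ gives $\theta=0$. If $\tau>0$, then
$r=p^{1/3+o(1)}$. Both $\log N_{r-1}$ and $\log N_r$, and hence $\log\ell$, are
then asymptotic to $r\log(p/r)\sim\frac23r\log p$. Thus
\[
 2r\sqrt{\frac{\log\ell}p}\sim\frac{3(\log\ell)^{3/2}}{\sqrt p\,\log p}
 \to3\tau^{3/2}.
\]
The criterion follows from Theorem~\ref{thm:main}, and $\tau_c$ is increasing
in $\rho$.

For the last assertion, take
\[
 r=\Bigl\lceil\tfrac32\tau\,(p/\log p)^{1/3}\Bigr\rceil,\qquad
 \ell=\lceil N_r/\log p\rceil .
\]
Then \eqref{eq:regime} holds with $\rho=0$, and $\log\ell$ has the required
size.
\end{proof}

In this example the bulk law is $\MP_1$ for every $\tau>0$, with edge $4$.
With $w=e^{3\tau^{3/2}}$, and for every fixed $k\ge1$,
\[
 \Lambda_k\toP
 \begin{cases}4,&w\le2,\\ w^2/(w-1),&w>2.\end{cases}
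\]
The analogue of the square model is $\ell=N_r$, with the same $r$. Its bulk
law is the Fuss--Catalan law $\MP_1\boxtimes\MP_1$, and
\[
 \Lambda_k\toP
 \begin{cases}27/4,&w\le3,\\ w^3/(w-1)^2,&w>3.\end{cases}
\]
Here the transition occurs at $\tau_c(1)=(\frac13\log3)^{2/3}\approx0.512$. In
both examples the ratio of the limit to the bulk edge is unbounded as $\tau$
grows. Thus not even a uniform constant-factor version of sticking holds on
the scale $\log\ell\asymp p^{1/3}(\log p)^{2/3}$.

\end{document}
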